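# Comparisons of symmetric sampling designs for arbitrary integrands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldstein, Rinott, and Scarsini (2012) proved that stochastic majorization of two symmetric sampling designs implies the convex ordering of the associated estimators of the integral of a monotone function. For other functions they obtained a comparison of variances. We ask how much can be lost by choosing the more balanced design when the integrand is arbitrary. We show that the squared errors are always ordered in the increasing convex order, once the error of the less balanced design is multiplied by a universal constant. We also study the best constant $C_p$ in the comparison of $L^p$ errors. It is infinite for $p<2$, where the worst ratio with $n$ strata is of order $n^{1/p-1/2}$. It equals $1$ only for $p=2$, is bounded for $p\ge2$, and converges to $2\sqrt2-1$ as $p\to\infty$.

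*AMS Subject Classification:* Primary 60E15. Secondary 62D05, 65C05, 60G50.

*Keywords:* increasing convex order, stochastic majorization, stratified sampling, moment inequalities.

## 1 Introduction

Suppose that $I(f)=\mathbb E[f(U)]$ is to be estimated from $N$ evaluations of $f$, whose domain has been divided into $n$ strata of equal probability. A symmetric design allocates the evaluations to the strata by means of an exchangeable random vector. Every such design makes the sample mean unbiased, and one expects the more balanced ones to be more accurate.

Goldstein, Rinott, and Scarsini (2012) confirmed this for monotone functions and monotone partitions: if two allocation vectors are ordered by stochastic majorization, the more balanced one is better for every convex loss. Without monotonicity, they showed that it still has the smaller variance but may have the larger mean absolute error. This leaves open how much worse the balanced design can be, and whether anything beyond the variance is under control.

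Later work has weakened the assumption on $f$. The Muirhead inequality of Komisarski and Rajba (2018) gives the convex order when the laws of $f$ on the strata are stochastically ordered. Komisarski and Rajba (2019) require only that their distribution functions satisfy $(F_i-F_j)*(F_i-F_j)\ge0$, a condition that is necessary when $n=N=2$. For the related comparison of compound sums, which requires nonnegative summands, see Bérard and Juillet (2019). For arbitrary laws, Montgomery-Smith and Pruss (2001) compare tails up to universal constants for one particular pair of designs, namely one observation per stratum and i.i.d. sampling. For general pairs, the inequality of Rosenthal (1970) can be used to compare $L^p$ errors for $p\geq 2$, with a constant that tends to infinity with $p$.

Here we allow all integrands and all pairs of designs ordered by stochastic majorization. Our first result is that, for every loss that is an increasing convex function of the *squared* error, balancing costs at most a factor $12$ in the scale of the error. The square cannot be replaced by a smaller power. Our second result describes the worst ratio of $L^p$ errors, and shows that its limit as $p\to\infty$ is exactly $2\sqrt2-1=1.828\ldots$.

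Both proofs compare the error with a quantity that is additive over the observations, and hence linear in the allocation. Measuring a sum of independent variables by an additive functional is an established idea; see Latała (1997) and Hitczenko and Montgomery-Smith (2001). Their two-sided estimates concern a single sum and lose numerical factors. We need bounds that can be averaged over a random allocation and that, for the second result, lose no factor in the limit.

Section 2 contains the definitions, the theorems, and the examples that give the lower bounds. The upper bounds are proved in Section 3, along with a tail inequality. Section 4 gives two numerical illustrations.

## 2 Symmetric designs

### 2.1 Definitions

Let $U$ take values in a measurable space partitioned into sets $A_1,\dots,A_n$ with $\mathbb P(U\in A_i)=1/n$. Write $\mathscr K$ for the set of vectors of $n$ nonnegative integers with sum $N$. The following notion is that of Goldstein et al. (2012).

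**Definition 2.1.** Let $\boldsymbol K$ be an exchangeable random vector in $\mathscr K$. The *symmetric design* $\mathbb K$ estimates $I(f)$ by
$$W_{\mathbb K}=\frac1N\sum_{i=1}^n\sum_{j=1}^{K_i}\big(f(V_{ij})+\varepsilon_{ij}\big).$$
Here $V_{ij}$ has the law of $U$ given $U\in A_i$, the errors $\varepsilon_{ij}$ are identically distributed with mean zero, and all these variables and $\boldsymbol K$ are independent.

We write $\boldsymbol\ell\prec\boldsymbol k$ for majorization, which means that $\boldsymbol\ell$ is a convex combination of permutations of $\boldsymbol k$ (Marshall and Olkin, 1979). Functions that preserve $\prec$ are called Schur convex. The relations $X\prec_{\rm S}Y$, $X\le_{\rm cx}Y$, and $X\le_{\rm icx}Y$ mean that $\mathbb E[\Phi(X)]\le\mathbb E[\Phi(Y)]$ for all Schur convex, all convex, and all nondecreasing convex $\Phi$, respectively.

### 2.2 Main results

**Theorem 2.2.** *Let $f(U)$ and the errors be square integrable. If $\boldsymbol L,\boldsymbol K\in\mathscr K$ are exchangeable and $\boldsymbol L\prec_{\rm S}\boldsymbol K$, then*
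$$\big(W_{\mathbb L}-I(f)\big)^2\le_{\rm icx}\big(12\,(W_{\mathbb K}-I(f))\big)^2. \tag{2.1}$$

For $1\le p<\infty$, let $C_{p,n}$ be the smallest constant such that
$$\|W_{\mathbb L}-I(f)\|_p\le C_{p,n}\,\|W_{\mathbb K}-I(f)\|_p$$
for all partitions into $n$ equally likely strata, all $N$, all exchangeable $\boldsymbol L\prec_{\rm S}\boldsymbol K$, and all integrands and errors with finite $p$-th moments. Put $C_p=\sup_nC_{p,n}$.

**Theorem 2.3.**

(a) *If $1\le p<2$, then $n^{1/p-1/2}\le C_{p,n}\le4n^{1/p-1/2}$. In particular $C_p=\infty$.*

(b) *$C_2=1$, and $1<C_p\le12$ for every $p>2$.*

(c) *$\displaystyle\lim_{p\to\infty}C_p=\kappa:=2\sqrt2-1$.*

The equality $C_2=1$ is the variance comparison of Goldstein et al. (2012). By part (a), no inequality of the form (2.1) holds for a power of the absolute error smaller than $2$, whatever the constant.

The proofs of (2.1) and of the upper bounds in (b) and (c) use only $\boldsymbol L\le_{\rm cx}\boldsymbol K$, and do not need exchangeability. Thus, when $N=mn$, they compare the design with $m$ observations per stratum to every random allocation satisfying $\mathbb E[K_i]=m$ for all $i$.

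We do not determine the best constant in (2.1); Example 2.7 places it between $13/3$ and $12$. We also leave open whether $C_p\le\kappa$ for every $p\ge2$.

### 2.3 Integrands that penalize balance

In the examples $U$ is uniform on $[0,1]$, the strata are intervals, there is no noise, and $N=n$. We take $\boldsymbol L=(1,\dots,1)$ and let $\boldsymbol K$ be a random permutation of $(n,0,\dots,0)$. We specify only the laws of $f_i:=f(V_{i1})$, which can all be realized by a step function $f$. The symbol $\pm a$ denotes a variable equal to $a$ or $-a$ with equal probabilities.

**Example 2.4.** Let $f_1=\pm1$ and $f_i=0$ for $i>1$. Then $I(f)=0$ and $\|nW_{\mathbb L}\|_p=1$, whereas $\mathbb E|nW_{\mathbb K}|^p\le n^{p/2-1}$ for $p\le2$. This gives the lower bound in Theorem 2.3(a).

**Example 2.5.** Let $n=2$ and $q=1/(1+2^p)$. Let $f_1$ equal $-4$ with probability $q$ and $1$ otherwise, and let $f_2$ be distributed as $-f_1$. Then $I(f)=0$ and
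$$\mathbb E|2W_{\mathbb L}|^p=2q(1-q)\,5^p,\qquad \mathbb E|2W_{\mathbb K}|^p=2q(1-q)(3^p+4^p).$$
Hence $C_p>1$ for all $p>2$.

**Example 2.6.** Put $r=\sqrt2-1$. Let $f_1=-1/n+(2+\sqrt2)B$, where $B$ is Bernoulli with parameter $r^p$, and let $f_i=\pm1/n$ for $i>1$. For large $p$ we have $-1/n\le nI(f)\le0$.

With probability $2^{1-n}r^p$ we have $nW_{\mathbb L}=3+\sqrt2-2/n$. Since $(3+\sqrt2)r=\kappa$, it follows that
$$n\|W_{\mathbb L}-I(f)\|_p\ge 2^{-n/p}(\kappa-1/n).$$
The line $j\mapsto(2+\sqrt2)j-1$ meets the convex function $r^{-j}$ at $j=1$ and $j=2$. Therefore $|(2+\sqrt2)j-1|\,r^j\le1$ for all integers $j\ge0$, and
$$\mathbb E|nW_{\mathbb K}|^p\le\frac{n-1}n+\frac1n\sum_{j=0}^n\binom nj r^{jp}\,|(2+\sqrt2)j-1|^p\le2^n .$$
Consequently
$$C_p\ge4^{-n/p}\,\frac{\kappa-1/n}{1+1/n}. \tag{2.2}$$
Letting $p\to\infty$ and then $n\to\infty$ gives $\liminf_pC_p\ge\kappa$.

**Example 2.7.** Let $(t_1,t_2,t_3)=(1,2,6)$. For $i\le3$ let $f_i=-1/n+2B_i/t_i$, with $B_i$ Bernoulli of parameter $q^{1/(t_i+1)}$. For $i>3$ let $f_i=\pm1/n$. Fix $n$ and let $q\to0$.

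The variable $n|W_{\mathbb K}-I(f)|$ stays bounded and exceeds $1+3/n$ with probability $O(q)$. On the other hand, $n(W_{\mathbb L}-I(f))\ge13/3-6/n$ with probability at least $2^{-n}q^{41/42}$. If (2.1) holds with $C$ in place of $12$, the test function $x\mapsto(n^2x-C^2(1+3/n)^2)_+$ forces $C(1+3/n)\ge13/3-6/n$. Hence $C\ge13/3$.

## 3 Proofs and additional results

Put $\xi_{ij}=(f(V_{ij})+\varepsilon_{ij}-I(f))/N$. Let $\{\tilde\xi_{ij}\}$ be an independent copy of this array, and let $Y_{ij}=(\xi_{ij}-\tilde\xi_{ij})/2$. For $\boldsymbol k\in\mathscr K$ define
$$Z_{\boldsymbol k}=\sum_{i=1}^n\sum_{j=1}^{k_i}\xi_{ij},\qquad m_{\boldsymbol k}=\mathbb E[Z_{\boldsymbol k}],\qquad T_{\boldsymbol k}=\sum_{i=1}^n\sum_{j=1}^{k_i}Y_{ij}.$$
Thus $W_{\mathbb K}-I(f)=Z_{\boldsymbol K}$. For every even convex $\phi$, Jensen's inequality gives
$$\mathbb E[\phi(T_{\boldsymbol k})]\le\mathbb E[\phi(Z_{\boldsymbol k})]\le\mathbb E[\phi(m_{\boldsymbol k}+2T_{\boldsymbol k})]. \tag{3.1}$$

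**Lemma 3.1.** *Exchangeable vectors $\boldsymbol L\prec_{\rm S}\boldsymbol K$ in $\mathscr K$ can be coupled so that $\mathbb E[\boldsymbol K\mid\boldsymbol L]=\boldsymbol L$.*

*Proof.* The average of a convex function over all permutations of its arguments is Schur convex. By exchangeability, $\boldsymbol L\le_{\rm cx}\boldsymbol K$. By Strassen (1965), this is equivalent to the existence of the coupling. □

After conditioning on $\boldsymbol L$, it therefore suffices to prove an inequality of the form $\mathbb E[\phi_1(Z_{\boldsymbol L})]\le\mathbb E[\phi_2(Z_{\boldsymbol K})]$ when
$$\boldsymbol L=\boldsymbol\ell\ \text{ is constant and }\ \mathbb E[\boldsymbol K]=\boldsymbol\ell, \tag{3.2}$$
with $\boldsymbol K$ no longer assumed exchangeable.

Let $\chi(x)=(x^2-1)_+$. If $X$ and $Y$ are independent and symmetric, averaging over the sign of $Y$ gives
$$\mathbb E[\chi(X+Y)]\ge\mathbb E[(X^2+Y^2-1)_+]\ge\mathbb E[\chi(X)]+\mathbb E[\chi(Y)]. \tag{3.3}$$
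The next lemma is a converse to the Chernoff bound. Its right side is affine in the expected loss, so it can be averaged over allocations.

**Lemma 3.2.** *Let $S$ be a finite sum of independent symmetric variables $\zeta_j$ with $|\zeta_j|\le1$. For $\theta\ge1$,*
$$\log\mathbb E[e^{\theta S}]\le\tfrac32\theta+\tfrac52\theta\, e^{5\theta/2}\,\mathbb E[\chi(S)].$$

*Proof.* The numbers $\log\mathbb E[e^{\theta\zeta_j}]$ lie in $[0,\theta]$. Group them into blocks with sums in $[3\theta/2,5\theta/2]$, leaving a remainder with sum less than $3\theta/2$.

Let $S_t$ be the partial sums of the $\zeta_j$ within one block, and let $q=\mathbb P(\max_t|S_t|>3/2)$. Stop the martingale $\cosh(\theta S_t)/\mathbb E[e^{\theta S_t}]$ when $|S_t|$ first exceeds $3/2$. Since $\cosh x\le\frac59e^x$ for $x\ge3/2$,
$$1\le e^{-3\theta/2}\cosh(3\theta/2)+q\cosh(5\theta/2)\le\tfrac59+\tfrac59\,q\,e^{5\theta/2}.$$
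By Doob's inequality, the expectation of $\chi$ at the sum of the block is at least $\frac54q\ge e^{-5\theta/2}$. By (3.3), there are at most $e^{5\theta/2}\mathbb E[\chi(S)]$ blocks. □

*Proof of Theorem 2.2.* The order $\le_{\rm icx}$ on $[0,\infty)$ is determined by the functions $(x-s)_+$ with $s>0$. After rescaling the array, it suffices to prove under (3.2) that
$$\mathbb E[(Z_{\boldsymbol\ell}^2-144)_+]\le144\beta\qquad\text{for every }\beta>\mathbb E[\chi(Z_{\boldsymbol K})]. \tag{3.4}$$
The expression $\mathbb E[Z_{\boldsymbol k}^2]=m_{\boldsymbol k}^2+\sum_ik_i\operatorname{Var}[\xi_{i1}]$ is convex in $\boldsymbol k$, so
$$\mathbb E[Z_{\boldsymbol\ell}^2]\le\mathbb E[Z_{\boldsymbol K}^2]\le1+\beta. \tag{3.5}$$
This proves (3.4) when $\beta\ge1/143$. Otherwise $|m_{\boldsymbol\ell}|\le1.1$, and $\beta=e^{-3\theta}$ with $\theta>\sqrt2$.

Let $Y'_{ij}$ be the point of $[-1,1]$ nearest to $Y_{ij}$, and let $Y''_{ij}=Y_{ij}-Y'_{ij}$. Write $T_{\boldsymbol k}=T'_{\boldsymbol k}+T''_{\boldsymbol k}$ accordingly. Since $(Y''_{ij})^2\le\chi(Y_{ij})$, relations (3.1)–(3.3) give
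$$\mathbb E[(T''_{\boldsymbol\ell})^2]\le\sum_i\mathbb E[K_i]\,\mathbb E[\chi(Y_{i1})]\le\mathbb E[\chi(T_{\boldsymbol K})]\le\beta .$$

The contraction principle, applied conditionally on the $|Y_{ij}|$, gives $\mathbb E[\chi(T'_{\boldsymbol k})]\le\mathbb E[\chi(T_{\boldsymbol k})]$. Moreover $\log\mathbb E[e^{\theta T'_{\boldsymbol k}}]$ is linear in $\boldsymbol k$. Averaging Lemma 3.2 over $\boldsymbol K$ therefore yields
$$\log\mathbb E[e^{\theta T'_{\boldsymbol\ell}}]\le\tfrac32\theta+\tfrac52\theta e^{-\theta/2}\le\tfrac32\theta+2 .$$
By symmetry and the bound $x_+^2\le4e^{-2}\theta^{-2}e^{\theta x}$,
$$\mathbb E\big[(|T'_{\boldsymbol\ell}|-\tfrac92)_+^2\big]\le8\theta^{-2}e^{-3\theta}\le4\beta .$$

With $t=10.1$, the second inequality in (3.1) now gives
$$\|(|Z_{\boldsymbol\ell}|-t)_+\|_2\le2\|(|T'_{\boldsymbol\ell}|-\tfrac92)_+\|_2+2\|T''_{\boldsymbol\ell}\|_2\le6\sqrt\beta .$$
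Finally, the identity $144(x-t)^2-(144-t^2)(x^2-144)=(tx-144)^2$ and the inequality $144-t^2>36$ imply $(x^2-144)_+\le4(|x|-t)_+^2$. This proves (3.4). □

*Proof of Theorem 2.3(a) and (b).* Part (b) follows from (3.5), Theorem 2.2, and Example 2.5.

For the upper bound in (a), put $q=p/2$ and, for $\boldsymbol x\in[0,\infty)^n$, define
$$F(\boldsymbol x)=\frac q{\Gamma(1-q)}\int_0^\infty\Big(1-\prod_i\big(\mathbb E[e^{-tY_{i1}^2}]\big)^{x_i}\Big)\frac{dt}{t^{1+q}}.$$
For $\boldsymbol k\in\mathscr K$ this equals $\mathbb E[(\sum_i\sum_{j\le k_i}Y_{ij}^2)^q]$. The $L^1$ norm of a Rademacher sum is at least $2^{-1/2}$ times its $L^2$ norm (Szarek, 1976), so
$$2^{-q}F(\boldsymbol k)\le\mathbb E|T_{\boldsymbol k}|^p\le F(\boldsymbol k).$$

The function $F$ is subadditive. For $0\le w\le1$, Jensen's inequality and a change of variable give $F(w\boldsymbol x)\le w^qF(\boldsymbol x)$. Both properties pass to the average $\bar F$ of $F$ over permutations.

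If $\boldsymbol\ell\prec\boldsymbol k$, Carathéodory's theorem expresses $\boldsymbol\ell$ as a convex combination of $n$ permutations of $\boldsymbol k$, with weights $w_1,\dots,w_n$. Hence
$$\bar F(\boldsymbol\ell)\le\sum_sw_s^q\,\bar F(\boldsymbol k)\le n^{1-q}\bar F(\boldsymbol k).$$
There is a coupling with $\boldsymbol L\prec\boldsymbol K$ almost surely (Goldstein et al., 2012, Lemma 3.1). By exchangeability, $\|T_{\boldsymbol L}\|_p\le\sqrt2\,n^{1/p-1/2}\|T_{\boldsymbol K}\|_p$. Lemma 3.1 gives $\|m_{\boldsymbol L}\|_p\le\|m_{\boldsymbol K}\|_p\le\|Z_{\boldsymbol K}\|_p$, so (3.1) implies
$$\|Z_{\boldsymbol L}\|_p\le\big(1+2\sqrt2\,n^{1/p-1/2}\big)\|Z_{\boldsymbol K}\|_p.\qquad\square$$

We turn to part (c), where symmetrization would lose too much. A value $x$ taken with probability $e^{-ps}$ contributes $(xe^{-s})^p$ to the $p$-th moment. This suggests comparing the points $(s,x)$ with the curve $x=e^s$. For $u>0$ let
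$$c(u)=\frac{\kappa e^u-1}{u},$$
the slope of the line from $(0,1)$ to $(u,\kappa e^u)$. The exact value of $\kappa$ matters only in the following lemma.

**Lemma 3.3.** *For every $u>0$ we have $c(u)>3.825$. The set $J=\{s>0:c(u)s\ge1+e^s\}$ is an interval $[s_1,s_2]$ with*
$$0<s_1<1,\qquad u\le s_2,\qquad s_1+\min(u,s_1)\le s_2 .$$

*Proof.* The functions $c$ and $g(s)=(1+e^s)/s$ are convex, as their series expansions show. With $b=3.825$,
$$\max_u(1+bu)e^{-u}=be^{1/b-1}<1.828<\kappa,$$
so $c(u)>b$. Since $e^{0.913}<2.492$ and $e^{1.716}<5.563$, we have $g\le b$ on $[0.913,1.716]$. Thus $J=\{g\le c(u)\}$ is a nonempty compact interval and $0<s_1<1$.

Let $u_0=\log(1+\sqrt2)=0.88137\ldots$ and $c_0=(2+\sqrt2)/u_0=3.87374\ldots$. Then
$$c(u_0)=g(u_0)=g(2u_0)=c_0,\qquad c'(u_0)=\frac{3+\sqrt2-c_0}{u_0}\in(0,0.614).$$

Suppose $u\ge u_0$. Then $c(u)\ge c_0$, so $[u_0,2u_0]\subset J$ and $2s_1\le s_2$. Also $(\kappa-1)e^u\ge2$, which says that $u\in J$.

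Suppose $u<u_0$. It suffices to show that $s_2-s_1\ge u$, which is clear if $c(u)\ge c_0$. The length of $\{g\le y\}$ is a concave function of $y\ge b$. It is at least $0.803$ at $y=b$ and at least $u_0$ at $y=c_0$. Since $(u_0-0.803)/(c_0-b)<1.61$, when $c(u)<c_0$ we obtain
$$s_2-s_1\ge u_0-1.61\,(c_0-c(u))\ge u_0-1.61\cdot0.614\,(u_0-u)\ge u.\qquad\square$$

For $p\ge2$, $u>0$, and integrable $\zeta$, put $H=e^{pu}$ and
$$a_u(\zeta)=\sup\Big\{\mathbb E[\rho\zeta]-\frac{c(u)}p\,\mathbb E[\rho\log\rho]\ :\ 0\le\rho\le H,\ \mathbb E[\rho]=1\Big\}. \tag{3.6}$$
This is the variational formula for a logarithmic moment generating function, with a cap on the density. It belongs to the class of optimized certainty equivalents of Ben-Tal and Teboulle (2007). We have $a_u(0)=0$, $a_u(\zeta+x)=a_u(\zeta)+x$ for constant $x$, and $|a_u(\zeta)-a_u(\zeta')|\le H\,\mathbb E|\zeta-\zeta'|$.

To find the maximizer, choose $\lambda$, by continuity, so that $w=\min\{u,(\zeta-\lambda)/c(u)\}$ satisfies $\mathbb E[e^{pw}]=1$. Then
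$$\zeta=\lambda+c(u)w+r,\qquad r\ge0,\qquad r=0\ \text{ unless }\ w=u. \tag{3.7}$$
The expression in (3.6) equals $\lambda+\mathbb E[\rho r]-\frac{c(u)}p\mathbb E[\rho\log(\rho e^{-pw})]$. Relative entropy is nonnegative, so the supremum is attained at $\rho=e^{pw}$ and
$$a_u(\zeta)=\lambda+H\,\mathbb E[r]. \tag{3.8}$$
In particular, $a_u(\zeta)$ depends only on the law of $\zeta$.

In the next three lemmas $\zeta_1,\dots,\zeta_N$ are arbitrary independent square integrable variables. We write $Z=\sum_j\zeta_j$, $d=\mathbb E[Z]$, and $X_j=\zeta_j-\mathbb E[\zeta_j]$.

**Lemma 3.4.** *If $\mathbb P(Z\ge x)\ge e^{-pu}$, then $x\le\kappa e^u-1+\sum_ja_u(\zeta_j)$.*

*Proof.* Let $\rho=\mathbf 1_{\{Z\ge x\}}/\mathbb P(Z\ge x)$ and $\rho_j=\mathbb E[\rho\mid\zeta_j]\le H$. By independence, $\prod_j\rho_j$ is a probability density. The relative entropy of $\rho$ with respect to it is nonnegative, so
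$$\sum_j\mathbb E[\rho_j\log\rho_j]\le\mathbb E[\rho\log\rho]\le pu.$$
Hence $x\le\mathbb E[\rho Z]=\sum_j\mathbb E[\rho_j\zeta_j]\le\sum_ja_u(\zeta_j)+c(u)u$. □

Define the even convex functions
$$\psi(x)=\begin{cases}|x|^p,&|x|\le3,\\ 3^p+\frac p2\,3^{p-2}(x^2-9),&|x|>3,\end{cases}\qquad\qquad\psi_u(x)=e^{pu}\psi(e^{-u}x).$$
Thus $\psi_u(x)=|x|^p$ for $|x|\le3e^u$. Fix $\delta\in(0,1)$. From now on, "$p$ large" means that $p$ exceeds a number depending only on $\delta$.

The next lemma is the main step. Its proof follows the partial sums under the optimal change of measure and shows that their normalized log-likelihood ratio is unlikely to enter or cross the interval $J$.

**Lemma 3.5.** *Let $p$ be large and $u\ge\delta$. If $\mathbb E[\psi_u(Z)]\le e^{-2\delta p}$, then $\sum_ja_u(\zeta_j)\le1+\delta e^u$.*

*Proof.* Write $c=c(u)$, $\alpha=e^{-\delta}$, and $\omega=\alpha^{2p}$. Jensen's inequality gives $|d|\le\alpha$.

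Suppose the conclusion fails. Replacing each $X_j$ by $sX_j$, with $0\le s\le1$, does not increase $\mathbb E[\psi_u(Z)]$. It changes $\sum_ja_u(\zeta_j)$ continuously, with value $d$ at $s=0$. We may therefore assume that $\sum_ja_u(\zeta_j)=1+\delta e^u$.

Decompose $\zeta_j=\lambda_j+cw_j+r_j$ as in (3.7), and put
$$\Lambda=\sum_j\lambda_j,\qquad D=H\sum_j\mathbb E[r_j],\qquad S_t=\sum_{j\le t}w_j,\qquad M_t=d+\sum_{j\le t}X_j .$$
By (3.8), $\Lambda+D=1+\delta e^u$. Since $\mathbb E[w_j]\le0$, we have $d\le\Lambda+D/H$, and hence $D(1-1/H)\le3e^u$. For $p$ large it follows that
$$D\le6e^u,\qquad D/H\le6e^{-(p-1)\delta}\le1-\alpha .$$
Also $X_j\ge cw_j+r_j-\mathbb E[r_j]$ and $cu>\kappa-1>1-\alpha$. Therefore
$$M_t\ge cS_t-1,\qquad X_j\ge cw_j-(1-\alpha),\qquad r_j\le(X_j)_+ . \tag{3.9}$$

Let $\mathbb Q$ have density $e^{pS_N}$ with respect to $\mathbb P$. Under $\mathbb Q$ the $\zeta_j$ remain independent, and $\sum_j\mathbb E_{\mathbb Q}[r_j]=D$. Under $\mathbb P$, the process $\psi_u(M_t)$ is a nonnegative submartingale with final mean at most $\omega$. We bound the $\mathbb Q$-probabilities of three kinds of events.

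First, let $E$ be the event that $S_t\le u+1$ and $M_t\ge e^{S_t}$ for some $t$, and let $\tau$ be the first such $t$. Then
$$\mathbb Q(E)=\mathbb E[e^{pS_\tau};E]\le\mathbb E[\psi_u(M_\tau);E]\le\omega .$$

Second, let $y_j=\max(1,e^{w_j})\le e^u$ and $B_j=\{X_j\ge\alpha+y_j\}$. Let $\sigma$ be the first $t$ with $|M_t|>\alpha$. Doob's inequality gives $\mathbb P(\sigma\le N)\le\alpha^p\le1/2$. On $\{\sigma\ge j\}\cap B_j$ we have $M_j\ge X_j-\alpha\ge1$, and so $\sigma=j$. As $\{\sigma\ge j\}$ is independent of $\zeta_j$,
$$\tfrac12\sum_j\mathbb E[\psi_u(X_j-\alpha);B_j]\le\mathbb E[\psi_u(M_\sigma);\sigma\le N]\le\omega .$$
On $B_j$, convexity gives
$$\psi_u(X_j-\alpha)\ge y_j^p\,\frac{X_j-\alpha}{y_j}\ge e^{pw_j}\max\Big(1,\frac{X_j}{2e^u}\Big).$$
Consequently
$$\sum_j\mathbb Q(B_j)\le2\omega,\qquad\sum_j\mathbb E_{\mathbb Q}[r_j;B_j]\le4\omega e^u . \tag{3.10}$$

Third, the definition of $\mathbb Q$ gives $\mathbb Q(S_N\le-\delta^2/6)\le e^{-p\delta^2/6}$.

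Let $G$ be the event that none of these events occurs. Then
$$\mathbb Q(G)\ge1-3\omega-e^{-p\delta^2/6}. \tag{3.11}$$

We claim that $S_t<s_1$ for all $t$ on $G$. Otherwise, take the first $t$ with $S_t\ge s_1$. If $w_t\in J$, then (3.9) gives $X_t\ge\alpha+e^{w_t}$, so $B_t$ occurs. Thus $w_t\notin J$. Since $w_t\le u\le s_2$, we get $w_t\le\min(u,s_1)$. By Lemma 3.3, $S_t\in J$ and $S_t\le u+1$. But then $M_t\ge cS_t-1\ge e^{S_t}$, so $E$ occurs. This proves the claim.

On $G$ we thus have $-\delta^2/6<S_N<1$ and $Z=M_N<e^{S_N}$. Now $e^s-cs\le1$ on $[0,1]$, and $c\le2e^u/\delta$. Hence, on $G$,
$$\Lambda+\sum_jr_j=Z-cS_N\le1+\tfrac13\delta e^u,\qquad\text{that is,}\qquad\sum_jr_j\le D-\tfrac23\delta e^u .$$

Let $R=\sum_jr_j\mathbf 1_{B_j^c}$. Its terms are independent under $\mathbb Q$ and lie in $[0,2e^u]$ by (3.9). So $\operatorname{Var}_{\mathbb Q}[R]\le2e^uD\le12e^{2u}$. By (3.10), $\mathbb E_{\mathbb Q}[R]\ge D-\frac13\delta e^u$ for $p$ large. Cantelli's inequality yields
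$$\mathbb Q(G)\le\mathbb Q\big(R\le\mathbb E_{\mathbb Q}[R]-\tfrac13\delta e^u\big)\le\frac{108}{108+\delta^2},$$
which contradicts (3.11) for $p$ large. □

Unlikely allocations may have a large expected loss, so we must remove the restriction on $\mathbb E[\psi_u(Z)]$.

**Lemma 3.6.** *Let $p$ be large and $u\ge\delta$. Then*
$$\sum_ja_u(\zeta_j)\le1+\delta e^u+7e^{u+3\delta p}\,\mathbb E[\psi_u(Z)].$$

*Proof.* By Lemma 3.5 we may assume that $\mathbb E[\psi_u(Z)]=e^{p(v-2\delta)}$ with $v>0$. Put $\beta=e^{p(v+\delta)}$. We show that $\sum_ja_u(\zeta_j)\le7e^u\beta$. In (3.6) we may replace $\rho\log\rho$ by $h(\rho)=\rho\log\rho-\rho+1\ge0$.

Suppose first that $v\le u-\delta$. Since $\psi_{u-v}(e^{-v}x)=e^{-pv}\psi_u(x)$, Lemma 3.5 applies to the variables $e^{-v}\zeta_j$ with $u-v$ in place of $u$. Together with Jensen's inequality, it gives
$$|d|\le e^v,\qquad\sum_ja_{u-v}(e^{-v}X_j)\le2+\delta e^{u-v}\le3e^{u-v}. \tag{3.12}$$

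Let $\gamma=(u-v)/u$ and $\eta=(H^\gamma-1)/(H-1)$. As $H^\gamma\ge e^{p\delta}\ge2$, we have $\eta\ge e^{-pv}/2$. The concave function $x^\gamma$ meets the line $1-\eta+\eta x$ at $x=1$ and $x=H$. It lies below the line on $[0,1]$ and above it on $[1,H]$. By differentiation, $\eta\gamma h(x)-h(1-\eta+\eta x)$ is therefore minimized on $[0,H]$ at $x=1$, so
$$h(1-\eta+\eta x)\le\eta\gamma\,h(x),\qquad0\le x\le H .$$

If $\rho$ is admissible for $a_u$, then $1-\eta+\eta\rho$ is admissible for $a_{u-v}$. Moreover $\gamma e^vc(u-v)=(\kappa e^u-e^v)/u\le c(u)$. As $X_j$ is centered, these facts imply
$$\eta\,a_u(X_j)\le e^v\,a_{u-v}(e^{-v}X_j).$$
With (3.12), we get $\sum_ja_u(\zeta_j)\le e^v+6e^{pv}e^u\le7e^u\beta$.

Suppose now that $v>u-\delta$, so that $\beta>H$. The ratio
$$\frac{h(x)}{(x-1)^2}=\int_0^1\frac{1-t}{1+t(x-1)}\,dt$$
decreases in $x$. Since $pu\ge2$ for $p$ large, evaluating it at $H$ gives $h(x)\ge pu\,(x-1)^2/(2H)$ on $[0,H]$. Completing the square in (3.6),
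$$a_u(X_j)\le\frac H{2u\,c(u)}\,\mathbb E[X_j^2]\le He^{-u}\,\mathbb E[X_j^2].$$
From $x^2\le1+\psi(x)$ we get $\mathbb E[Z^2]\le e^{2u}(1+\beta/H)\le2e^{2u}\beta/H$. Hence $\sum_ja_u(X_j)\le2e^u\beta$ and $|d|\le e^u\beta$, which completes the proof. □

Combining these lemmas gives a tail bound for the more balanced design.

**Proposition 3.7.** *Under the hypotheses of Theorem 2.2, for $p$ large and every $t>0$,*
$$\mathbb P\big(|Z_{\boldsymbol L}|\ge(\kappa+2\delta)t\big)\le14\,\delta^{-1}e^{4\delta p}\,\mathbb E[\psi(Z_{\boldsymbol K}/t)].$$

*Proof.* We may assume (3.2) and $t=1$. Suppose that $q=\mathbb P(Z_{\boldsymbol\ell}\ge\kappa+2\delta)$ is positive, and define $u\ge\delta$ by $e^{-pu}=qe^{-\delta p}$. Apply Lemma 3.4 to the summands of $e^uZ_{\boldsymbol\ell}$, and Lemma 3.6 to those of $e^uZ_{\boldsymbol k}$ for each $\boldsymbol k$. This gives
$$\begin{aligned}(\kappa+2\delta)e^u&\le\kappa e^u-1+\mathbb E\Big[\sum_iK_i\,a_u(e^u\xi_{i1})\Big]\\&\le(\kappa+\delta)e^u+7e^{u+3\delta p}e^{pu}\,\mathbb E[\psi(Z_{\boldsymbol K})].\end{aligned}$$
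Thus $q\le7\delta^{-1}e^{4\delta p}\,\mathbb E[\psi(Z_{\boldsymbol K})]$. Changing the sign of the array gives the same bound for the lower tail. □

*Proof of Theorem 2.3(c).* For $p\ge6$ and real $z$,
$$\int_0^\infty t^{p-2}\psi(z/t)\,dt=|z|^{p-1}\int_0^\infty\frac{\psi(y)}{y^p}\,dy\le\Big(3+\frac{3p}{2(p-3)}\Big)|z|^{p-1}\le6|z|^{p-1}.$$
Multiply the inequality of Proposition 3.7 by $(p-1)t^{p-2}$ and integrate over $t$. For $p$ large we obtain
$$\mathbb E|Z_{\boldsymbol L}|^{p-1}\le84\,p\,\delta^{-1}e^{4\delta p}(\kappa+2\delta)^{p-1}\,\mathbb E|Z_{\boldsymbol K}|^{p-1}.$$
Hence $\limsup_pC_p\le e^{4\delta}(\kappa+2\delta)$. Letting $\delta\to0$ and using Example 2.6 completes the proof. □

## 4 Numerical examples

The simulations of Goldstein et al. (2012) use $p=1,2,10$. The balanced design can be better at all three of these exponents and worse in between. Take the designs of Section 2.3 with $n=N=2$, and let
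$$f(x)=\begin{cases}\ \ 1,&0\le x\le3/8,\\-2,&3/8<x\le1/2,\\\ \ 2,&1/2<x\le5/8,\\-1,&5/8<x\le1.\end{cases}$$
Then $I(f)=0$, $16\,\mathbb E|2W_{\mathbb L}|^p=6\cdot3^p$, and $16\,\mathbb E|2W_{\mathbb K}|^p=6+9\cdot2^p+4^p$. These two quantities take the following values.

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| balanced design $\mathbb L$ | 18 | 54 | 162 | 486 | 1458 | 4374 | 354294 |
| unbalanced design $\mathbb K$ | 28 | 58 | 142 | 406 | 1318 | 4678 | 1057798 |

The loss from balancing is small in this example. It is much larger for the integrand of Example 2.6. With $n=100$ and $p=10^4$, the bound in (2.2) shows that the $L^p$ error of the balanced design is more than $1.77$ times that of the unbalanced one, against the limit $\kappa=1.828\ldots$.
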